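\documentclass[12pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Ld}{\operatorname{Logdet}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{definition}[equation]{Definition}
\newtheorem{assumptions}[equation]{Assumptions}
\newtheorem{remark}[equation]{Remark}
\newtheorem{question}{Question}
\title[The exponent $2/3$ in the scale-mixture theorem]{Tridiagonal random matrices, the exponent $2/3$ in the scale-mixture theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the error in the scale-mixture theorem of Babet and Popescu for $N\times N$ tridiagonal matrices with zero diagonal and entries $\sigma_kb_k$. The $b_k$ are i.i.d.\ with second moment at most one. The deterministic profile $\sigma$ has mean modulus at most one and mean absolute increment at most $\varepsilon\le1$. We prove that the largest possible $W_1$ distance between the expected spectral distribution and the scale mixture lies between $c\,\omega$ and $C\omega\log^4(2+1/\omega)$, where $\omega=\varepsilon^{2/3}+1/N$. The lower bound comes from Bernoulli entries and the spacing of Farey fractions. If the entries are only stationary, the sharp exponent is $1/2$. For a fixed i.i.d.\ law of nonconstant modulus, the error is at most $\varepsilon+1/N$, up to logarithms and a constant depending on the law.
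\end{abstract}

\tableofcontents

\section{Introduction}

Tridiagonal matrices with slowly changing coefficients arise in approximation theory, in the physics of disordered chains and in random matrix theory. Their spectrum is usually computed by freezing the coefficients at a point, solving the homogeneous problem and averaging over the point. For deterministic coefficients this principle goes back to Kac, Murdock and Szeg\H{o} \cite{KMS}; see also \cite{KVA,Bou}, and \cite{Kr} for a related averaging result. The homogeneous random problem is the chain of Dyson \cite{Dy}. Motivated by the $\beta$-Hermite model \cite{DE}, Popescu \cite{P09} treated random entries with a power profile by the method of moments.

For $c=(c_1,\dots,c_{N-1})$, let $J(c)$ be the symmetric $N\times N$ tridiagonal matrix with zero diagonal and entry $c_k$ on the edge $\{k,k+1\}$. Given a real profile $\sigma=(\sigma_1,\dots,\sigma_N)$ and real i.i.d.\ copies $b_k$ of a variable $b$, put
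\begin{equation}\label{model}
 X_N^\sigma:=J(\sigma_1b_1,\dots,\sigma_{N-1}b_{N-1}).
\end{equation}
For this model, Babet and Popescu proved the following.

\begin{theorem}[Theorems 1.12, 2.13 and Remark 1.10 in \cite{BP}]\label{BPthm}
Let $\E b^2<\infty$. For $\sigma\equiv1$, the empirical spectral distribution converges almost surely to a symmetric law $\mu_b$. Suppose that profiles $\sigma=\sigma^{(N)}$ satisfy
\[
 \frac1N\sum_{k\le N}\delta_{\sigma_k}\Rightarrow\mathcal L(T),\qquad
 \frac1N\sum_{k<N}1\wedge|\sigma_{k+1}-\sigma_k|\longrightarrow0 .
\]
Then the empirical spectral distribution of $X_N^\sigma$ converges almost surely to $\mathcal L(TX)$, where $X\sim\mu_b$ is independent of $T$.
\end{theorem}

No rate is given there. If the mean absolute increment of the profile is $\varepsilon$, the standard argument of cutting the matrix into blocks of length $\varepsilon^{-1/2}$ gives an error $O(\varepsilon^{1/2}+1/N)$. We know of no better earlier bound valid for all laws of $b$. The estimates of \cite{HM} concern a different question, the dependence of the density of states on the law of a homogeneous potential.

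Our first aim is to show by an example that the exponent in such a bound cannot exceed $2/3$. Our second aim is to prove that $2/3$ is attained, up to logarithms, uniformly over laws with bounded second moment.

\subsection{Preliminaries}

For a Hermitian matrix $A$, let $\mu_A$ be its empirical spectral distribution and $n_A(x)$ the number of its eigenvalues in $(-\infty,x]$. Lidskii's theorem and the rank inequality (see \cite[Chapter III]{Bh}) give
\begin{equation}\label{lidskii}
 \|n_A-n_{A'}\|_{L^1}\le\operatorname{Tr}|A-A'|,\qquad
 \|n_A-n_{A'}\|_{L^\infty}\le\operatorname{rank}(A-A').
\end{equation}
Changing one edge by $t$ is a perturbation of trace norm $2|t|$ and rank at most two. The distance $W_1$ is the $L^1$ distance between distribution functions. It is also the largest difference between the integrals of a $1$-Lipschitz function.

\begin{definition}
With $X\sim\mu_b$, the scale mixture and the variation of $\sigma$ are
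\[
 \mu_{\sigma,b}:=\frac1N\sum_{k=1}^N\mathcal L(\sigma_kX),\qquad
 V(\sigma):=\sum_{k<N}|\sigma_{k+1}-\sigma_k|.
\]
\end{definition}

Conjugation by diagonal sign matrices does not change eigenvalues, and $V(|\sigma|)\le V(\sigma)$. We therefore assume $b_k,\sigma_k\ge0$ in the proofs.

We write $\C^\pm=\{\pm\Im z>0\}$ and use the principal logarithm. For $z\in\C^+$, put $\Ld(z-A):=\int\log(z-t)\,dn_A(t)$. Unless a dependence is indicated, $c$ and $C$ are positive absolute constants that may change from line to line.

\subsection{Main result}

Fix $N\ge1$ and $0\le\varepsilon\le1$.

\begin{assumptions}\label{ass}
The entries and the profile satisfy
\[
 \E b^2\le1,\qquad \frac1N\sum_{k=1}^N|\sigma_k|\le1,\qquad \frac{V(\sigma)}N\le\varepsilon .
\]
\end{assumptions}

The first two conditions only fix the scale. Let $\mathcal R(N,\varepsilon)$ be the supremum of $W_1(\E\mu_{X_N^\sigma},\mu_{\sigma,b})$ over all i.i.d.\ models \eqref{model} satisfying Assumptions~\ref{ass}.

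\begin{theorem}\label{main}
With $\omega:=\varepsilon^{2/3}+1/N$,
\[
 c\,\omega\le\mathcal R(N,\varepsilon)\le C\,\omega\log^4(2+1/\omega).
\]
The lower bound already holds for Bernoulli entries, with a parameter depending on $N$ and $\varepsilon$, and for profiles in $[1/2,1]$ with $\max_k|\sigma_{k+1}-\sigma_k|\le\varepsilon$.
\end{theorem}

The next theorem shows that the exponent depends both on independence and on uniformity in the law. For a stationary sequence $(b_k)$, we write $\mu_b$ for the limit of the expected spectral distributions with $\sigma\equiv1$; it exists by Lemma~\ref{cut}.

\begin{theorem}\label{second}
Work under Assumptions~\ref{ass}.
\begin{enumerate}
\item If the supremum defining $\mathcal R$ is taken over stationary sequences $(b_k)$, it lies between $c(\varepsilon^{1/2}+1/N)$ and $C(\varepsilon^{1/2}+1/N)$.
\item If the $b_k$ are i.i.d.\ and $|b|$ is not almost surely constant, then
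\[
 W_1(\E\mu_{X_N^\sigma},\mu_{\sigma,b})\le C_b\,\omega_1\log^3(2+1/\omega_1),\qquad\omega_1:=\varepsilon+1/N,
\]
where $C_b$ depends only on the law of $b$.
\end{enumerate}
\end{theorem}

Here is the origin of the exponent. If a proportion $1/L$ of the edges is deleted at random, the eigenvalues are cosines of Farey fractions of order about $L$, with gaps of order $L^{-2}$. A ripple of height $L^{-2}$ and wavelength $L$ moves them into the gaps, and has $\varepsilon\asymp L^{-3}$. For the upper bound, put $\tau=\varepsilon^{1/3}$. At energies with Lyapunov exponent at least $\tau$, eigenvectors do not see the profile vary. At the other energies, apart from a narrow window, the disorder is so weak that a first-order formula is accurate to $\tau^2$ on average.

Several tools are borrowed. The dissipation identity in Lemma~\ref{forget} comes from Kotani theory \cite{Si}. Comparison with the free fixed point is the usual weak-disorder method \cite{PF}. The Fourier form of the recursion is that of the supersymmetric transfer operator \cite{CK}. Lyapunov bounds for singular laws were obtained from unitary representations in \cite{SVW}. The main task here is to make all estimates uniform in the law, up to the band edge.

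\medskip
\paragraph{\textbf{Structure of the paper.}}
Section~\ref{s:2} proves uniform localization estimates for a constant profile. Section~\ref{s:compact} treats one block of a varying profile, and Section~\ref{s:general} deduces the upper bounds. Section~\ref{s:ex} constructs the examples and can be read independently.

\section{The simple tridiagonal model}\label{s:2}

In this section and in Section~\ref{s:compact}, $\tau>0$ is smaller than an absolute constant $\tau_0$, and
\begin{equation}\label{standing}
 \Lambda:=\log(1/\tau),\qquad \eta:=\tau^3,\qquad x_*:=4\tau^{-5},\qquad \tau^5\le b\le\tau^{-5}.
\end{equation}
Unless stated otherwise, $z=x+i\eta$ with $0\le x\le x_*$.

The ratios of consecutive principal minors of $z-J(c)$ satisfy
\begin{equation}\label{rec}
 r_1=z,\qquad r_{k+1}=z-\frac{c_k^2}{r_k},\qquad \Ld(z-J(c))=\sum_{k\le N}\log r_k .
\end{equation}
The branches in the last identity agree because they agree as $z\to i\infty$. Suppose that the initial value is changed to $z+w_0$, with $\Im w_0\ge0$. By the Schur complement formula at the first vertex and continuity in $w_0$, the sum changes by
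\begin{equation}\label{initial}
 \log(z+w_0+w)-\log(z+w),
\end{equation}
where $w$ does not depend on $w_0$, $\Im w\ge0$ and $|w|\le c_1^2/\eta$.

Take $c_k=sb_k$ with $s\in[1/2,2]$. Then \eqref{rec} is a Feller chain on the compact convex set $\mathcal K:=\{\Im r\ge\eta,\ |r|\le\tau^{-14}\}$, so it has a stationary law. Fix one, let $r$ have this law, and set
\[
 \gamma_s(z):=\E\log|r|-\E\log(sb),\qquad \Omega_s(z):=\int\log(z-st)\,d\mu_b(t).
\]

\begin{lemma}\label{forget}
Suppose that $\gamma_s(z)\ge g$, where $0<g\le1$. For $n\ge C\Lambda^2/g$ and every starting point in $\mathcal K$,
\[
 |\E\log r_{n+1}-\Omega_s(z)|\le\tau^8 .
\]
\end{lemma}

\begin{proof}
Put $S_n:=-\sum_{k\le n}\log(1-\eta/\Im r_{k+1})$. Since $\Im r_{k+1}-\eta=c_k^2\,\Im r_k/|r_k|^2$, the increments of $S_n$ lie in $[0,C\Lambda]$, and
\begin{equation}\label{diss}
 \prod_{k\le n}\frac{c_k^2}{|r_k|^2}=e^{-S_n}\frac{\Im r_{n+1}}{\Im r_1}.
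\end{equation}
Thus $\E S_n=2n\gamma_s(z)$ for the stationary chain. By \eqref{initial} and \eqref{diss}, changing the starting point changes $S_n$ by at most $C\Lambda$.

Let $n_0:=\lceil C_1\Lambda/g\rceil$ and $m:=2n_0\gamma_s(z)\ge2C_1\Lambda$. Stopping when $S$ first reaches $1$ gives, for every starting point,
\[
 m-C\Lambda\le\E S_{n_0}\le1+C\Lambda+\p(S_{n_0}\ge1)(m+C\Lambda).
\]
For $C_1$ large, $\p(S_{n_0}\ge1)\ge1/2$. The Markov property then gives $\E e^{-S_n/2}\le Ce^{-cn/n_0}$.

Two trajectories driven by the same coefficients satisfy
\[
 |r_{n+1}-r'_{n+1}|=|r_1-r_1'|\prod_{k\le n}\frac{c_k^2}{|r_kr_k'|}\le\tau^{-C}e^{-S_n/2}.
\]
The logarithm is $\eta^{-1}$-Lipschitz on $\mathcal K$. Hence, for $n\ge C\Lambda^2/g$, the values of $\E\log r_{n+1}$ for any two initial laws differ by at most $\tau^8$. Take as second initial law that of the $j$th step of the chain started at $z$, and average over $j$. By \eqref{rec}, these averages converge to $\Omega_s(z)$.
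\end{proof}

To bound $\gamma_s$ from below we use the logarithmic energy. For a compactly supported complex measure $\nu$ on $\C^+$ of total mass zero, put $\hat\nu(\xi):=\int e^{i\xi w}d\nu(w)$. Frullani's formula gives
\begin{align*}
 \|\nu\|^2&:=\int_0^\infty|\hat\nu|^2\frac{d\xi}\xi=-\iint\log(w-\overline{w'})\,d\nu(w)\,d\bar\nu(w'),\\
 B(\nu,\nu')&:=\int_0^\infty\hat\nu\,\hat\nu'\frac{d\xi}\xi=-\iint\log(w+w')\,d\nu(w)\,d\nu'(w').
\end{align*}
Let $\mathcal H$ be the Hilbert space obtained by completion. Then $|B(\nu,\nu')|\le\|\nu\|\|\nu'\|$. The map $w\mapsto\delta_w-\delta_i$ is analytic with values in $\mathcal H$, and direct computation gives
\begin{equation}\label{points}
 \|\delta_w-\delta_{w'}\|^2=\log\frac{|w-\overline{w'}|^2}{4\,\Im w\,\Im w'},\quad
 \|\partial_w\delta_w\|=\frac1{2\Im w},\quad
 \|\partial_w^2\delta_w\|=\frac{\sqrt6}{(2\Im w)^2}.
\end{equation}
Translation by $z\in\C^+$ multiplies $\hat\nu$ by $e^{i\xi z}$. It defines a contraction $M_z$ of $\mathcal H$ which is analytic in $z$.

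The next lemma is a form of the classical conformal invariance of the Dirichlet integral.

\begin{lemma}\label{mobius}
Push-forward by an automorphism of $\C^+$ is an isometry of $\mathcal H$. For $0<t\le2$, push-forward by $w\mapsto i-t^2/(w+i)$ has norm at most $1/2$.
\end{lemma}

\begin{proof}
Fix $a\in\C^+$ and let $\zeta(w):=(w-a)/(w-\bar a)$. Then
\[
 1-\zeta(w)\overline{\zeta(w')}=\frac{(\bar a-a)(w-\overline{w'})}{(w-\bar a)(\overline{w'}-a)} .
\]
Functions of only one variable integrate to zero against $\nu\otimes\bar\nu$. Therefore $\|\nu\|^2=\sum_{m\ge1}m^{-1}|\int\zeta^md\nu|^2$ for every $a$, which proves the first claim.

The second map sends $\C^+$ onto the disc with diameter $[i,i(1+t^2)]$. For $a=i\sqrt{1+t^2}$, this disc is $\{|\zeta|<\varrho\}$ with $\varrho=(|a|-1)/(|a|+1)<1/2$. The map is thus an automorphism followed by $\zeta\mapsto\varrho\zeta$, and the same series gives the bound.
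\end{proof}

With $b'$ an independent copy of $b$, we measure the disorder at scale $u>0$ by
\[
 Q(u):=\E\big[1\wedge u^{-2}\log^2(b/b')\big].
\]

\begin{definition}\label{centred}
The law of $b$ is \emph{centred at scale $\kappa$} if $\kappa\ge\tau\Lambda^2$, $Q(\kappa)=\tau$, and there is an event $G$, determined by $y:=\log b$, such that
\[
 \p(G^c)\le\tau,\qquad |y|\le2\kappa\ \text{on }G,\qquad \E[y\mathbf 1_G]=0,\qquad \E[y^2\mathbf 1_G]\le\tau\kappa^2 .
\]
\end{definition}

For such a law and a scalar or $\mathcal H$-valued $C^2$ function $\phi$ with $\phi(0)=0$, Taylor's formula on $G$ gives
\begin{equation}\label{taylor}
 \|\E\phi(y)\|\le\tau\kappa^2\sup\|\phi''\|+\tau\sup_{|t|\le5\Lambda}\|\phi(t)\| .
\end{equation}

\begin{proposition}\label{lyap}
There is an absolute constant $\kappa_0\in(0,1)$ such that, for $s\in[1/2,2]$:
\begin{enumerate}
\item $\gamma_s(z)\ge cQ(1)/\Lambda$;
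\item if $b$ is centred at scale $\kappa\le\kappa_0$ and $x\ge2s\cos\kappa$, then $\gamma_s(z)\ge c\tau$.
\end{enumerate}
\end{proposition}

\begin{proof}
Dividing $z$ and $r$ by $s$, we may take $s=1$, with $\eta/2\le\Im z\le2\eta$, $\Im r\ge\eta/2$ and $|r|\le2\tau^{-14}$. Write $\gamma=\gamma_1(z)$. Let $r,r'$ be stationary copies, with $r,r',b,b'$ independent, and define
\[
 \psi(t):=\|\mathcal L(e^{2t}r)-\mathcal L(r)\|,\qquad\text{so that}\qquad
 \psi(t)^2=2\,\E\log\frac{|e^tr-e^{-t}\overline{r'}|}{|r-\overline{r'}|}.
\]
Dilations are isometries, so $\psi(jt)\le j\psi(t)$ for integers $j\ge1$. Next,
\[
 (z-b^2/r)-\overline{(z-b'^2/r')}=2i\,\Im z+\frac{b'^2r-b^2\overline{r'}}{r\overline{r'}},
\]
and the last fraction lies in $\C^+$. Stationarity therefore gives
\[
 \E\log|r-\overline{r'}|\ge\E\log|b'^2r-b^2\overline{r'}|-2\,\E\log|r|,
\]
which is the inequality
\begin{equation}\label{energy}
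 4\gamma\ge\E\,\psi\big(\log(b'/b)\big)^2 .
\end{equation}

The bounds on $r$ imply $\psi(t)^2\ge2|t|-C_0\Lambda$. Apply this to $jt$, with $j=\lceil C_0\Lambda/|t|\rceil$. We get $\psi(t)^2\ge|t|/j\ge c(1\wedge t^2)/\Lambda$, and (1) follows from \eqref{energy}.

For (2), define $\theta\ge\kappa$ by $2\cosh\theta=\max(\Re z,2\cosh\kappa)$. Then $|z-2\cosh\theta|\le C\kappa^2$. Put
\[
 w:=e^{-\theta-i\kappa}\in\C^-,\qquad u(\zeta):=\frac{|\Im w|}{|\zeta-w|}\le1\quad(\zeta\in\C^+).
\]
We distinguish two cases according to the size of $\E u(r)$. The threshold $a>0$ is an absolute constant, fixed in the first case.

\smallskip\noindent\emph{The case $\E u(r)<a$.}
Let $w':=1/(z-w)\in\C^-$. Since $w/w'-1=w(z-2\cosh(\theta+i\kappa))$, we have $|w/w'-1|\le C\kappa(\theta\wedge1)$. For small $\kappa$, it follows that
\[
 -\log|w'|\ge\theta(1-C\kappa),\qquad |w-w'|\le C(\theta\wedge1)|\Im w|,
\]
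and that $|\Im w'|\ge|w'|^2|\Im w|\ge\frac14e^{-2\theta}|\Im w|$. We claim that
\begin{equation}\label{shift}
 \log\frac{|\zeta-w|}{|\zeta-w'|}\le C\theta\,u(\zeta),\qquad\zeta\in\C^+ .
\end{equation}
If $|\zeta-w|\ge2|w-w'|$, the left side is at most $2|w-w'|/|\zeta-w|$, which suffices. Otherwise $|\Im w|\le|\zeta-w|\le C(\theta\wedge1)|\Im w|$. This forces $\theta\ge c$ and $u(\zeta)\ge c$, while the left side is at most $\log(C|\Im w|/|\Im w'|)\le2\theta+C$. The claim follows.

The identity $(z-b^2/r)-w=(r-b^2w')/(rw')$ and stationarity give
\[
 \gamma=-\log|w'|-\E\log\frac{|r-b^2w|}{|r-b^2w'|}+\E\log\frac{|r-b^2w|}{b\,|r-w|}.
\]
On $G$ we have $|b^2-1|\le C\kappa$, and hence $u(r/b^2)\le Cu(r)$. By \eqref{shift}, the first expectation is at most $C\theta(a+\tau)$. For the second, condition on $r$ and apply \eqref{taylor} to $\phi(t)=\log|r-e^{2t}w|-t-\log|r-w|$. Since $|r-e^{2t}w|\ge e^{2t}|w|\sin\kappa$, we have $|\phi''|\le C/\kappa^2$. Also $|\phi(t)|\le C\Lambda$ for $|t|\le5\Lambda$. Consequently
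\[
 \gamma\ge\theta(1-C\kappa-Ca-C\tau)-C\tau\Lambda .
\]
Fix $a$ small. Because $\theta\ge\kappa\ge\tau\Lambda^2$, we obtain $\gamma\ge\tau$ when $\kappa_0$ and $\tau_0$ are small.

\smallskip\noindent\emph{The case $\E u(r)\ge a$.}
The function $H(\zeta):=-|\Im w|\,\Im\,(\zeta-w)^{-1}$ satisfies $u^2\le H\le u$. The formula $(\zeta-w)^{-1}=-i\int_0^\infty e^{i\xi(\zeta-w)}d\xi$ and Cauchy--Schwarz give $|\int H\,d\nu|\le\|\nu\|/2$ for real $\nu$ of mass zero. Moreover, $|\zeta-w|\ge\big||\zeta|-|w|\big|$ gives
\[
 u(\zeta)\le\min\Big(1,\ 2\kappa+\frac{2\kappa}{\big|\log|\zeta/w|\big|}\Big).
\]
If $|t|\ge\kappa$, the numbers $\log|e^{2jt}r/w|$ are $2\kappa$-separated as $j$ varies. Thus
\[
 \frac1m\sum_{j=1}^m\E H(e^{2jt}r)\le2\kappa+\frac{C\log(2m)}m\le\frac{a^2}2
\]
for a large absolute constant $m$ and small $\kappa_0$. On the other hand, $\E H(r)\ge a^2$. Hence $\psi(jt)\ge a^2$ for some $j\le m$, and $\psi(t)\ge a^2/m$. For $0<|t|<\kappa$, apply this to $\lceil\kappa/|t|\rceil t$. We obtain $\psi(t)^2\ge c(1\wedge t^2/\kappa^2)$ for all $t$, and \eqref{energy} gives $\gamma\ge cQ(\kappa)=c\tau$.
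\end{proof}

\section{The general tridiagonal model}

Put $\beta:=\E|b|$ and
\[
 D_\sigma(x):=\E\,n_{X_N^\sigma}(x)-\sum_{k=1}^N\p(\sigma_kX\le x),\qquad
 \mathcal E(\sigma):=\|D_\sigma\|_{L^1}=N\,W_1(\E\mu_{X_N^\sigma},\mu_{\sigma,b}).
\]
The quantity $\mathcal E$ is homogeneous of degree one in $\sigma$ and in $b$.

\begin{lemma}\label{cut}
Let $(b_k)$ be stationary and integrable. The expected spectral distributions for $\sigma\equiv1$ converge in $W_1$, and the following hold.
\begin{enumerate}
\item If $\sigma\equiv s$, then $\|D_\sigma\|_{L^1}\le2s\beta$ and $\|D_\sigma\|_{L^\infty}\le2$.
\item If $\sigma$ is split after index $k$ into $\sigma'$ and $\sigma''$, then $D_\sigma-D_{\sigma'}-D_{\sigma''}$ has $L^1$ norm at most $2\sigma_k\beta$ and $L^\infty$ norm at most $2$.
\item $\|D_\sigma-D_{\tilde\sigma}\|_{L^1}\le4\beta\sum_k|\sigma_k-\tilde\sigma_k|$.
\item In the i.i.d.\ case, replacing $b$ by $\tilde b$ changes $\mathcal E(\sigma)$ by at most $4\,\E|b-\tilde b|\sum_k\sigma_k$.
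\end{enumerate}
\end{lemma}

\begin{proof}
Cut the homogeneous matrix of size $mN$ into $m$ blocks of size $N$. By \eqref{lidskii}, the expected spectral distributions of sizes $mN$ and $N$ are within $2\beta/N$ in $W_1$, and their distribution functions are uniformly within $2/N$. Comparing sizes $N$ and $N'$ through $NN'$ shows that the sequence is Cauchy. Letting $m\to\infty$ gives (1). Item (2) is \eqref{lidskii} for one edge. Items (3) and (4) follow from \eqref{lidskii} and its consequences $\E|X|\le2\beta$ and $W_1(\mu_b,\mu_{\tilde b})\le2\,\E|b-\tilde b|$.
\end{proof}

\subsection{Compact case}\label{s:compact}

We return to \eqref{standing}, and assume that $N\le\tau^{-2}$ and $\sigma_k\in[1/2,2]$. Let
\[
 \Xi(z):=\E\Ld(z-X_N^\sigma)-\sum_{k=1}^N\Omega_{\sigma_k}(z).
\]
Integration by parts gives $\Im\,\Xi(x+i\eta)=-\pi(P_\eta*D_\sigma)(x)$, where $P_\eta$ is the Poisson kernel. In the same way, every $L^1$ bound from \eqref{lidskii} or Lemma~\ref{cut} passes to the imaginary parts of the corresponding logarithmic potentials, with a factor $\pi$.

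The function $D_\sigma$ is odd almost everywhere, is supported in $[-x_*,x_*]$, and has total variation at most $2N$. Smoothing therefore changes it by at most
\[
 \int P_\eta(t)\min(2N|t|,4Nx_*)\,dt\le CN\eta\Lambda\le C
\]
in $L^1[-x_*,x_*]$. Hence
\begin{equation}\label{smooth}
 \mathcal E(\sigma)\le C+\int_0^{x_*}|\Im\,\Xi(x+i\eta)|\,dx .
\end{equation}

We begin with the localized energies.

\begin{proposition}\label{loc}
Let $I\subset[0,x_*]$ be an interval on which $\gamma_{\sigma_k}(x+i\eta)\ge g$ for all $k$, where $0<g\le1$. Then
\[
 \int_I|\Im\,\Xi|\,dx\le C+C\beta\big(1+\Lambda^2V(\sigma)/g\big).
\]
\end{proposition}

\begin{proof}
Let $n:=\lceil C\Lambda^2/g\rceil$ be as in Lemma~\ref{forget}. For $1\le k\le N+1$, set
\[
 \Phi_k(s):=\E\Ld\big(z-J(\sigma_1b_1,\dots,\sigma_{k-1}b_{k-1},sb_k,\dots,sb_{k+n-1})\big).
\]
Then
\begin{align*}
 \Phi_{N+1}(\sigma_N)-\Phi_1(\sigma_1)
 ={}&\sum_{k\le N}\big[\Phi_{k+1}(\sigma_k)-\Phi_k(\sigma_k)\big]\\
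 &+\sum_{k<N}\big[\Phi_{k+1}(\sigma_{k+1})-\Phi_{k+1}(\sigma_k)\big].
\end{align*}
The $k$th term of the first sum is the expected logarithm of a ratio \eqref{rec} whose last $n$ steps use the constant profile $\sigma_k$. By Lemma~\ref{forget}, it is within $\tau^8$ of $\Omega_{\sigma_k}(z)$ for $x\in I$. These errors contribute at most $N\tau^8x_*\le C$ to the integral.

We measure the remaining errors by the $L^1(dx)$ norm of their imaginary parts. Each term of the second sum involves $n$ edges, so this sum contributes at most $Cn\beta V(\sigma)$. By Lemma~\ref{cut}(1), $\Phi_1(\sigma_1)$ is within $C\beta$ of $(n+1)\Omega_{\sigma_1}$. Cutting the edge $\{N,N+1\}$ shows that $\Phi_{N+1}(\sigma_N)$ is within $C\beta$ of $\E\Ld(z-X_N^\sigma)+(n+1)\Omega_{\sigma_N}$. Finally, $(n+1)(\Omega_{\sigma_N}-\Omega_{\sigma_1})$ contributes at most $Cn\beta V(\sigma)$.
\end{proof}

We next treat the interior of the band when the disorder is weak.

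\begin{proposition}\label{bulk}
Let $b$ be centred at scale $\kappa\le\kappa_0$. Suppose that $|\sigma_k-1|\le\tau$ for all $k$ and $V(\sigma)\le\tau$. With $x_1:=2\cos\kappa-8\tau$,
\[
 \int_0^{x_1}|\Im\,\Xi|\,dx\le C(\Lambda^4+\beta).
\]
\end{proposition}

\begin{proof}
\emph{The free fixed point.}
For $0\le x\le x_1$, put $d_x:=2-x\ge\kappa^2/2+8\tau$. For $|s-1|\le\tau$, let
\[
 q_s(z):=\tfrac12\big(-z+i\sqrt{4s^2-z^2}\big),\qquad\text{so that}\qquad q_s(z+q_s)=-s^2 .
\]
On the whole disc $|z-x|\le d_x/10$ we have $\Re(4s^2-z^2)\ge d_x/2$. Hence $q_s$ is analytic there, and
\[
 \Im q_s\ge\sqrt{d_x}/4,\qquad|q_s|\le C,\qquad|\partial_sq_s|\le C/\sqrt{d_x}.
\]
Define $v_s(z):=\mathcal L(b^2q_s)-\delta_{q_s}\in\mathcal H$, which is analytic on the same disc. Apply \eqref{taylor} to $\phi(t)=\delta_{e^{2t}q_s}-\delta_{q_s}$. By \eqref{points}, $\|\phi''\|\le C/d_x$, and $\|\phi(t)\|^2\le C\Lambda$ for $|t|\le5\Lambda$. Together with Cauchy's estimate, this gives, at $z=x+i\eta$,
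\begin{equation}\label{source}
 \|v_s\|\le C\tau\sqrt\Lambda,\qquad\|\partial_zv_s\|\le C\tau\sqrt\Lambda/d_x .
\end{equation}
From now on, abbreviate $q_k=q_{\sigma_k}$ and $v_k=v_{\sigma_k}$.

\smallskip\noindent\emph{An expansion of the determinant.}
Set $w_0:=q_1$ and $w_k:=-\sigma_k^2b_k^2/(z+w_{k-1})$ for $1\le k\le N$. By \eqref{initial}, the imaginary parts of $\sum_k\log(z+w_{k-1})$ and $\Ld(z-X_N^\sigma)$ differ by at most $\pi$. The equation for $q_k$ gives
\[
 (z+w_{k-1})(z+w_k+q_k)=(z+q_k)(z+w_{k-1}+b_k^2q_k).
\]
All four factors lie in $\C^+$, so we may take principal logarithms:
\begin{align*}
 \log(z+w_{k-1})=\log(z+q_k)&+\big[\log(z+w_{k-1}+b_k^2q_k)-\log(z+w_{k-1}+q_k)\big]\\
 &+\big[\log(z+w_{k-1}+q_k)-\log(z+w_k+q_k)\big].
\end{align*}
The last brackets telescope, up to the changes of $q_k$. The imaginary part of their sum is at most $\pi+CV(\sigma)/d_x\le C$ in modulus. Put
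\[
 e_k:=\mathcal L(w_{k-1})-\delta_{q_k},\qquad
 \Gamma_s:=\log(z+q_s)+\int\log(z+q_s+w)\,v_s(dw).
\]
Since $b_k$ is independent of $w_{k-1}$, taking expectations yields
\begin{equation}\label{expand}
 \Im\Big(\E\Ld(z-X_N^\sigma)-\sum_k\Gamma_{\sigma_k}\Big)=-\Im\sum_kB(M_ze_k,v_k)+O(1).
\end{equation}

Let $K_k$ be the expectation of the push-forward by $w\mapsto-\sigma_k^2b^2/w$. It is a contraction of $\mathcal H$ by Lemma~\ref{mobius}. We have $e_1=0$ and
\[
 e_{k+1}=K_kM_ze_k+v_k+(\delta_{q_k}-\delta_{q_{k+1}}).
\]
Let $e_k^0$ solve this recursion without the last term. By \eqref{points}, $\|e_k-e_k^0\|\le CV(\sigma)/d_x\le C\tau/d_x$. Replacing $e_k$ by $e_k^0$ in \eqref{expand} thus costs at most $CN\tau^2\sqrt\Lambda/d_x$. The integral of this error over $[0,x_1]$ is at most $C\Lambda^{3/2}$.

\smallskip\noindent\emph{Averaging over the energy.}
For $z\in\C^+$, define $A(z)$ on $\mathcal H^{2N}$ by
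\[
 (Af)_1=0,\qquad(Af)_{2k}=M_zf_{2k-1}\quad(k\le N),\qquad(Af)_{2k+1}=K_kf_{2k}\quad(k<N).
\]
This is a nilpotent contraction, analytic in $z$. Define $\mathbf u,\mathbf v\in\mathcal H^{2N}$ by $\mathbf u_{2k}=v_k$ and $\mathbf v_{2k+1}=v_k$, the other components being zero. Extending $B$ to $\mathcal H^{2N}$ by summation, we have
\begin{equation}\label{form}
 \sum_kB(M_ze_k^0,v_k)=B\big((1-A(z))^{-1}\mathbf v,\mathbf u\big).
\end{equation}
On $G$ we have $\sigma_kb\le2$, so Lemma~\ref{mobius} gives $\|M_iK_kM_i\|\le\frac12+\tau\le\frac23$, where $M_i$ is translation by $\sqrt{-1}$. Any four consecutive steps of $A(i)$ contain such a product. Hence $\|A(i)^4\|\le\frac23$ and $\|(1-A(i))^{-1}\|\le12$.

For fixed $f$, the analytic function $F(z):=\langle(1-A(z))^{-1}f,f\rangle$ has nonnegative real part, because $A(z)$ is a contraction. Its Herglotz representation is
\[
 iF(z)=\alpha+\alpha'z+\int\frac{1+tz}{t-z}\,d\rho(t),\qquad|\alpha|+\alpha'+\rho(\R)\le2|F(i)|\le24\|f\|^2 ,
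\]
with $\alpha'\ge0$ and $\rho$ a positive measure. Therefore $\int_0^2|F(x+i\eta)|\,dx\le C\Lambda\|f\|^2$. By polarization and the Riesz representation of $B(\cdot,f')$,
\begin{equation}\label{average}
 \int_0^2\big|B\big((1-A(x+i\eta))^{-1}f,f'\big)\big|\,dx\le C\Lambda\|f\|\|f'\|
\end{equation}
for all fixed $f,f'$.

The vectors in \eqref{form} depend on $x$. Write $\mathbf v(x)=\mathbf v(0)+\int_0^x\mathbf v'(t)\,dt$, and similarly for $\mathbf u$. By \eqref{source} and $N\tau^2\le1$,
\[
 \|\mathbf v(0)\|+\int_0^{x_1}\|\mathbf v'(t)\|\,dt\le C\Lambda^{3/2},
\]
and the same holds for $\mathbf u$. Expanding \eqref{form} bilinearly, Fubini's theorem and \eqref{average} bound its $L^1[0,x_1]$ norm by $C\Lambda^4$. We have proved
\begin{equation}\label{firstorder}
 \int_0^{x_1}\Big|\Im\Big(\E\Ld(z-X_N^\sigma)-\sum_k\Gamma_{\sigma_k}\Big)\Big|\,dx\le C\Lambda^4 .
\end{equation}

Finally, apply \eqref{firstorder} to the constant profile $s$ and use Lemma~\ref{cut}(1). This gives $N\int_0^{x_1}|\Im(\Omega_s-\Gamma_s)|\,dx\le C(\Lambda^4+\beta)$. Averaging over $s=\sigma_1,\dots,\sigma_N$ and combining with \eqref{firstorder} completes the proof.
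\end{proof}

\subsection{Arbitrary entries and profiles}\label{s:general}

We now drop the bounds on $b$ in \eqref{standing}.

\begin{proposition}\label{block}
Let $\tau\le\tau_0$, $\E b^2\le1$, $N\le\tau^{-2}$, $\sigma_1=1$ and $V(\sigma)\le\tau$. Then $\mathcal E(\sigma)\le C\Lambda^4$.
\end{proposition}

\begin{proof}
We first reduce to a centred law. Clip $b$ to $[\tau^2,\tau^{-2}]$, which changes it by at most $2\tau^2$ in $L^1$. Then multiply it by $e^{\kappa_1\chi}$, where $\kappa_1:=\tau\Lambda^2$ and $\chi$ is an independent Bernoulli variable of mean $8\tau$. By Lemma~\ref{cut}(4), these two operations change $\mathcal E(\sigma)$ by at most $C\Lambda^2$. The new law has mean at most $4$.

For every real $t$, one of $|t|$ and $|t+\kappa_1|$ is at least $\kappa_1/2$. The new law therefore has $Q(\kappa_1)\ge\frac14\cdot8\tau(1-8\tau)\ge\tau$. Since $Q$ is continuous and decreases to zero, there is $\kappa\ge\kappa_1$ with $Q(\kappa)=\tau$. Choose $y_0$ such that $\E[1\wedge\kappa^{-2}(\log b-y_0)^2]\le\tau$, and put
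\[
 G:=\{|\log b-y_0|\le\kappa\},\qquad b_*:=\exp\E[\log b\mid G].
\]
The variable $b/b_*$ satisfies \eqref{standing} and is centred at scale $\kappa$. Its mean is at least $1-\tau$ by Jensen's inequality. By homogeneity, it suffices to prove $\mathcal E(\sigma)\le C\beta\Lambda^4$ for a centred law with $\beta\ge1/2$. We use \eqref{smooth}.

If $\kappa>\kappa_0$, then $Q(1)\ge\kappa_0^2Q(\kappa_0)\ge\kappa_0^2\tau$. By Proposition~\ref{lyap}(1), Proposition~\ref{loc} applies on $[0,x_*]$ with $g=c\tau/\Lambda$. It gives the bound $C\beta\Lambda^3$.

If $\kappa\le\kappa_0$, put $x_2:=2(1+\tau)\cos\kappa$. Proposition~\ref{bulk} covers $[0,x_1]$. Propositions~\ref{lyap}(2) and~\ref{loc} cover $[x_2,x_*]$. The remaining interval has length at most $10\tau$. To treat it, split the indices into at most $1+1/\tau$ blocks of length at most $\lceil1/\tau\rceil$, and freeze the profile on each block. By Lemma~\ref{cut}(1)--(3), $D_\sigma$ is the sum of a function of $L^1$ norm at most $4\beta\lceil1/\tau\rceil V(\sigma)\le C\beta$ and a function bounded by $C/\tau$. Convolution with $P_\eta$ preserves both bounds, so $\int_{x_1}^{x_2}|\Im\,\Xi|\,dx\le C\beta$.
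\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{main}]
Put $\tau:=\sqrt\omega$. Lemma~\ref{cut}(3) with $\tilde\sigma=0$ gives $\mathcal R\le4$, so we may assume $\tau\le\tau_0$.

Split the indices greedily into blocks. A block starting at $p$ is extended as long as its length is at most $\tau^{-2}$ and its variation is at most $\tau\sigma_p$. If $\sigma_p=0$, the block has zero profile and zero error. Otherwise Proposition~\ref{block} and homogeneity bound its error by $C\Lambda^4\sigma_p$. The cut after the block costs at most $4\sigma_p$. Thus $\mathcal E(\sigma)\le C\Lambda^4\sum_p\sigma_p$, where $p$ runs over the starting points.

A block $[p,p']$ stopped by its length has $\sigma_p\le4\tau^2\sum_{k=p}^{p'}\sigma_k$. A block stopped by its variation has $\tau\sigma_p\le\sum_{k=p}^{p'}|\sigma_{k+1}-\sigma_k|$. The last block has $\sigma_p\le1+V(\sigma)$. Since $\varepsilon\le\tau^3$ and $1\le N\tau^2$,
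\[
 \sum_p\sigma_p\le4N\tau^2+N\varepsilon/\tau+1+N\varepsilon\le CN\omega .\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{second}]
For (1), use blocks of length $\ell=\lceil\varepsilon^{-1/2}\rceil$, or a single block if $\varepsilon=0$. Freeze each block at its last value $s_j$. Lemma~\ref{cut} gives $\mathcal E(\sigma)\le4\ell V(\sigma)+4\sum_js_j$. Each $s_j$ is at most the mean of its block plus the variation of that block, and the last one is at most $1+V(\sigma)$. Hence $\mathcal E(\sigma)\le C(\ell N\varepsilon+N/\ell+1)$, as required.

For (2), put $\tau:=\sqrt{\omega_1}$. We may assume that $\tau$ is below a constant depending on the law of $b$. Repeat the greedy splitting with the variation threshold $\sigma_p/2$ in place of $\tau\sigma_p$. The same count gives $\sum_p\sigma_p\le CN\omega_1$.

On a block rescaled so that $\sigma_p=1$, clipping $b$ to $[\tau^2,\tau^{-2}]$ costs at most $C$. Since $|b|$ is not constant, the clipped law has $Q(1)\ge c_b>0$ for all small $\tau$. Propositions~\ref{lyap}(1) and~\ref{loc}, with \eqref{smooth}, bound the error of the block by $C_b\Lambda^3$. Summing over the blocks proves (2).
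\end{proof}

\subsection{Examples}\label{s:ex}

For an integer $L$ and $0<h\le1/2$, consider the ripple
\begin{equation}\label{ripple}
 \sigma_k:=1-h\vartheta_k,\qquad\vartheta_k:=\dist(k,2L\mathbb Z)/L\in[0,1].
\end{equation}
Its increments have modulus $h/L$. The entries $b_k$ will take values in $\{0,1\}$, so that the zeros split the matrix into components. Let $A_n:=J(1,\dots,1)$ have size $n$. Its eigenvalues are $2\cos(\pi j/(n+1))$, $1\le j\le n$.

\begin{lemma}\label{gap}
Fix $0<a\le1/10$ and $K\ge2$. There are $L_0$ and $h_1>0$, depending on $a$ and $K$, for which the following holds. Let $L\ge L_0$ and $h\le h_1/L$. Let $\Sigma$ be a finite set such that each point of $\mathcal F:=\Sigma\cap[1,\sqrt3]\ne\emptyset$ is at distance at least $4h$ from the rest of $\Sigma$. Put
\[
 f(x):=\big(ah-\dist(x,\mathcal F)\big)_+ .
\]
\begin{enumerate}
\item If a component of $X_N^\sigma$ has $n$ vertices, where $10aL\le n\le KL$ and $\operatorname{spec}A_n\subset\Sigma$, then $f$ vanishes at all its eigenvalues.
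\item If $N\ge2L$, then $\int f\,d\mu_{\sigma,b}\ge a^2h\,\mu_b(\mathcal F)/32$.
\end{enumerate}
\end{lemma}

\begin{proof}
The component is $A_n-hY$, where $Y=J(\vartheta_{p+1},\dots,\vartheta_{p+n-1})$ for some $p$, and $\|Y\|\le2$. Each of its eigenvalues $\lambda'$ is within $2h$ of the corresponding eigenvalue $\lambda$ of $A_n$. Thus $\lambda'$ is at distance at least $2h$ from $\mathcal F\setminus\{\lambda\}$. It remains to show that $|\lambda'-\lambda|\ge ah$ when $\lambda=2\cos\theta\in\mathcal F$.

Here $\theta\in[\pi/6,\pi/3]$, so $\lambda$ is at distance at least $c/n$ from the other eigenvalues of $A_n$. Its unit eigenvector is $\varphi_k=\sqrt{2/(n+1)}\sin k\theta$. For small $h_1$, perturbation theory gives $\lambda-\lambda'=h\langle\varphi,Y\varphi\rangle+O(h^2n)$, with an error of at most $ah$. Moreover,
\begin{align*}
 \langle\varphi,Y\varphi\rangle&=\frac2{n+1}\sum_{k<n}\vartheta_{p+k}\big(\cos\theta-\cos(2k+1)\theta\big)\\
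 &=\frac\lambda{n+1}\sum_{k<n}\vartheta_{p+k}+O(K/n).
\end{align*}
The last step is summation by parts: $\sin\theta\ge1/2$, and $\vartheta$ has variation at most $K$ on the component.

On $m\le2L$ consecutive integers, $L\vartheta$ takes the value $0$ at most once and each other value at most twice. Its sum is therefore at least $\lfloor m^2/4\rfloor$. On $m\ge2L$ consecutive integers, the mean of $\vartheta$ is at least $1/4$. Since $n\ge10aL$ and $\lambda\ge1$, we get $\langle\varphi,Y\varphi\rangle\ge2a$ for large $L$. This proves (1).

For (2), at least $aN/16$ indices $k\le N$ have $\vartheta_k\le a/4$. For these indices and $\lambda\in\mathcal F$, we have $f(\sigma_k\lambda)\ge ah/2$.
\end{proof}

\paragraph{Bernoulli entries}

\begin{proposition}\label{bern}
There are absolute constants $h_0\in(0,1)$, $c$ and $C$ such that the following holds for $L\ge C$ and $N\ge CL$. If the $b_k$ are i.i.d.\ Bernoulli variables of mean $1-1/L$, and $\sigma$ is given by \eqref{ripple} with $h=h_0/L^2$, then
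\[
 W_1(\E\mu_{X_N^\sigma},\mu_{\sigma,b})\ge c/L^2 .
\]
\end{proposition}

\begin{proof}
Let $\Sigma:=\bigcup_{n\le KL}\operatorname{spec}A_n$. Distinct fractions with denominators at most $KL+1$ differ by at least $(KL+1)^{-2}$. The separation required in Lemma~\ref{gap} therefore holds if $h_0$ is small in terms of $K$.

Counting components gives
\[
 \mu_b=L^{-2}\sum_{n\ge1}n(1-1/L)^{n-1}\mu_{A_n};
\]
see \cite[Section 3.3]{BP}. The terms $L/2\le n\le L$ show that $\mu_b(\mathcal F)\ge c_1$, an absolute constant.

We next bound the expected proportion of vertices in components not covered by Lemma~\ref{gap}(1). Take $N\ge L/a$ and $L$ large. A vertex farther than $10aL$ from both ends lies in a component with fewer than $10aL$ vertices only if there is a zero within $10aL$ edges on each side. This has probability at most $100a^2$. The vertices near the ends form a proportion at most $22a^2$. A vertex lies in a component with more than $KL$ vertices with probability at most $2(1-1/L)^{KL/2-1}\le4e^{-K/2}$. Choose $K$ so that this is at most $a^2$.

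Since $0\le f\le ah$, Lemma~\ref{gap} gives
\[
 \int f\,d\mu_{\sigma,b}-\int f\,d\E\mu_{X_N^\sigma}\ge a^2h\Big(\frac{c_1}{32}-123a\Big).
\]
Fix $a$ small, then $K$, then $h_0$, and take $L$ large. The function $f$ is $1$-Lipschitz, so the claim follows.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{main}]
For $b\equiv1$ and $\sigma\equiv1$, the two measures are supported in $[-2,2]$ and have second moments $2-2/N$ and $2$. Hence $\mathcal R(N,\varepsilon)\ge1/(2N)$.

If $\varepsilon>0$, take an integer $L\ge\max(C,\varepsilon^{-1/3})$ with $L\le C'\varepsilon^{-1/3}$. The profile in Proposition~\ref{bern} has increments of modulus $h_0/L^3\le\varepsilon$. If $N\ge CL$, that proposition gives $\mathcal R(N,\varepsilon)\ge c\,\varepsilon^{2/3}$. If $N<CL$, then $1/N\ge c\,\varepsilon^{2/3}$, and the first bound suffices.
\end{proof}

\paragraph{Periodic entries}

\begin{proof}[Proof of the lower bound in Theorem~\ref{second}(1)]
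Let $U$ be uniform modulo $2L$. Put $b_k=0$ if $k\equiv U$, and $b_k=1$ otherwise. This sequence is stationary, and $\mu_b=\mu_{A_{2L}}$. Apply Lemma~\ref{gap} with $K=2$ and $\Sigma=\operatorname{spec}A_{2L}$. We may now take $h=h_2/L$, with $h_2\le1$ small in terms of $a$, and $\mu_b(\mathcal F)\ge1/7$ for large $L$.

The function $f$ vanishes on the spectrum of every component except the two at the ends, which contain at most $4L$ vertices. For $N\ge L/a^2$, we obtain
\[
 W_1(\E\mu_{X_N^\sigma},\mu_{\sigma,b})\ge a^2h\Big(\frac1{224}-4a\Big)\ge\frac cL
\]
once $a$ is fixed small. The increments have modulus $h_2/L^2$, so we may take $L\asymp\varepsilon^{-1/2}$. The bound $1/(2N)$ covers the cases $N<L/a^2$ and $\varepsilon=0$.
\end{proof}

\section*{Remarks and open questions}

\begin{remark}[The setting of Theorem~\ref{BPthm}]
By \eqref{lidskii}, a diagonal $(a_k)$ adds at most $N^{-1}\sum_k\E|a_k|$ to the upper bounds. Replacing $\mu_{\sigma,b}$ by $\mathcal L(TX)$ adds at most $2W_1(N^{-1}\sum_k\delta_{\sigma_k},\mathcal L(T))$. By convexity, the lower bounds also hold for $\E W_1(\mu_{X_N^\sigma},\mu_{\sigma,b})$. The upper bounds concern the expected distribution only.
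\end{remark}

\begin{remark}[Centring of linear statistics]
Let the $b_k$ be i.i.d.\ with $\E b^2\le1$, let $|\sigma_k|\le1$, and let $f$ be $1$-Lipschitz. The Efron--Stein inequality and \eqref{lidskii} bound the variance of $\int f\,d\mu_{X_N^\sigma}$ by $4/N$. By Theorem~\ref{main}, centring at the scale mixture creates a bias $o(N^{-1/2})$, uniformly in $f$, $\sigma$ and the law of $b$, if $V(\sigma)\le N^\alpha$ with $\alpha<1/4$. This uniform statement fails for $\alpha=1/4$.
\end{remark}

\begin{question}[The logarithm]
The two bounds in Theorem~\ref{main} differ by a factor $\log^4(2+1/\omega)$. Is $\mathcal R(N,\varepsilon)$ of order exactly $\varepsilon^{2/3}+1/N$?
\end{question}

\begin{question}[Slowly varying laws]
Suppose that the entries are independent and that consecutive laws are at mean $W_1$ distance $\varepsilon$, without being dilates of one law. Is the sharp exponent still $2/3$?
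\end{question}

\begin{thebibliography}{99}
\bibitem{BP} L. Babet and I. Popescu, \emph{Tridiagonal random matrices, an analytic approach}, arXiv:2512.03628.
\bibitem{Bh} R. Bhatia, \emph{Matrix Analysis}, Springer, 1997.
\bibitem{Bou} A. Bourget, \emph{Spectral density of Jacobi matrices with small deviations}, arXiv:1102.5380.
\bibitem{CK} M. Campanino and A. Klein, \emph{A supersymmetric transfer matrix and differentiability of the density of states in the one-dimensional Anderson model}, Comm. Math. Phys. 104 (1986), 227--241.
\bibitem{DE} I. Dumitriu and A. Edelman, \emph{Matrix models for beta ensembles}, J. Math. Phys. 43 (2002), 5830--5847.
\bibitem{Dy} F. J. Dyson, \emph{The dynamics of a disordered linear chain}, Phys. Rev. 92 (1953), 1331--1338.
\bibitem{HM} P. D. Hislop and C. A. Marx, \emph{Dependence of the density of states on the probability distribution for discrete random Schr\"odinger operators}, arXiv:1804.02444.
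\bibitem{KMS} M. Kac, W. L. Murdock and G. Szeg\H{o}, \emph{On the eigen-values of certain Hermitian forms}, J. Rational Mech. Anal. 2 (1953), 767--800.
\bibitem{Kr} H. Kr\"uger, \emph{Probabilistic averages of Jacobi operators}, arXiv:0904.4226.
\bibitem{KVA} A. B. J. Kuijlaars and W. Van Assche, \emph{The asymptotic zero distribution of orthogonal polynomials with varying recurrence coefficients}, J. Approx. Theory 99 (1999), 167--197.
\bibitem{PF} L. Pastur and A. Figotin, \emph{Spectra of Random and Almost-Periodic Operators}, Springer, 1992.
\bibitem{P09} I. Popescu, \emph{General tridiagonal random matrix models, limiting distributions and fluctuations}, Probab. Theory Related Fields 144 (2009), 179--220.
\bibitem{SVW} C. Shubin, R. Vakilian and T. Wolff, \emph{Some harmonic analysis questions suggested by Anderson--Bernoulli models}, Geom. Funct. Anal. 8 (1998), 932--964.
\bibitem{Si} B. Simon, \emph{Kotani theory for one dimensional stochastic Jacobi matrices}, Comm. Math. Phys. 89 (1983), 227--234.
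\end{thebibliography}

\end{document}
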